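# CONSISTENCY OF THE AUBIN PROPERTY OF SAA SOLUTION MAPPINGS AT SINGULAR SOLUTIONS OF A STOCHASTIC COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sample average approximation (SAA) of a parametric stochastic complementarity problem is known to inherit the Aubin property when a certain cone of multipliers of the true problem is trivial. We allow this cone to be nontrivial and require only that the random mapping fluctuate along each of its nonzero vectors. Let $k$ be the corank of the true solution. If the integrand is $C^{k+1}$ with integrable norm, then, for an arbitrary distribution and with probability tending to one, the SAA solution mapping has a single-valued Lipschitz localization at each of its solutions near the true one. For $k\ge1$ and $C^r$ integrands with square integrable norm, $r\ge k+1$, the failure probability is $o(N^{-1/2+(k+1)/(2r)})$. Both the threshold $k+1$ and this rate are optimal. The conclusion may fail for infinitely many $N$. Under a density condition along the multipliers it holds almost surely for all large $N$, with $C^1$ data; this case contains the theorem of Li, Zhang and Xia.

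## 1. Introduction

Let $\xi$ be a random vector in $\Re^d$ and let $F:\Re^n\times\Re^m\times\Re^d\to\Re^m$ be a Borel mapping with finite expectation. We study the parametric stochastic complementarity problem

$$y\ge0,\quad \Psi(x,y)\ge0,\quad y^T\Psi(x,y)=0,\qquad \Psi(x,y)=\mathbb E[F(x,y,\xi)],\tag{1}$$

and its sample average approximation (SAA)

$$y\ge0,\quad \widehat F_N(x,y)\ge0,\quad y^T\widehat F_N(x,y)=0,\qquad \widehat F_N(x,y)=\frac1N\sum_{i=1}^NF(x,y,\xi^i).\tag{2}$$

Their solution sets are $S(x)$ and $S_N(x)$. Given $\bar y\in S(\bar x)$, we ask whether, for large $N$, the mapping $S_N$ has the Aubin property at the solutions close to $\bar y$.

Li, Zhang and Xia [12, Theorem 8] proved that it does, with probability one (w.p.1), under three qualification conditions. Their two conditions on the true problem say together that a cone $K$ of multipliers equals $\{0\}$. By a theorem of Dontchev and Rockafellar [2], this is Robinson's strong regularity [15], under which the sampled problem was analyzed in [7]. Convergence of the coderivatives of SAA solution mappings is studied in [21], [22]. The laws of large numbers of Tian and Royset [18] make perturbation arguments available for wide classes of nonsmooth integrands.

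A perturbation argument transfers to (2) a robust regularity property of (1), and strong regularity is absent when $K\ne\{0\}$. The mapping $S$ may nevertheless have the Aubin property in that case; see [5] for deterministic criteria.

Here the regularity of (2) is obtained from the sampling itself. We replace $K=\{0\}$ by the condition that $v^TF(\bar x,\bar y,\xi)$ is nonconstant for each nonzero $v\in K$. This holds, for instance, whenever $F(\bar x,\bar y,\xi)$ has a positive definite covariance matrix. No qualification condition is imposed on (2), and $\bar y$ need not be isolated or strictly complementary. Under the smoothness and integrability assumptions of Section 3, and with $k$ the corank defined there, we prove the following.

- For $C^{k+1}$ integrands and any distribution, all SAA solutions near $\bar y$ are strongly regular with probability tending to one. With second moments we also obtain a rate (Theorem 9(b), (c)).
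- For every $k\ge1$ the rate is optimal, and the result is false for each Hölder smoothness $r\in[1,k+1)$, even when $S$ has the Aubin property (Theorem 11).
- Under a density condition along $K$, the conclusion holds w.p.1 for all large $N$ and $C^1$ suffices (Theorem 9(a)). The condition is vacuous for $K=\{0\}$. Without it, the almost sure statement can fail (Example 1).

For perturbations with a density, generic regularity is a classical consequence of Sard's theorem or of Bulinskaya's lemma, see [17], [1]. Theorem 9(a) adapts the argument by Sard's theorem. Our main contribution is the case of an arbitrary distribution. There a null set of critical values gives no information, since the sample average may take only finitely many values.

The closest results in that setting are the Littlewood–Offord inequalities for algebraic and o-minimal sets of Fox, Kwan and Spink [4] and of Grebennikov and Kwan [6]. They concern a fixed tame subset of a finite-dimensional space, which corresponds to the polynomial case of Theorem 9(c). For $C^r$ mappings there is no such set. We combine the chain method of Erdős [3] and Lubell [13] with Yomdin's method of local polynomial approximation [20], applied at two scales.

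Section 2 collects definitions and quoted results. Section 3 contains the consistency theorem and the proofs of its sharpness.

## 2. Preliminaries

Vectors carry the Euclidean norm and multilinear maps the operator norm. The closed ball of radius $R$ around $y$ is $\mathbb B_R(y)$, and $e_j$ is the $j$-th unit vector. The Jacobian of $g$ is $\mathcal Jg$ and its $j$-th derivative is $\mathcal J^jg$. For a closed ball $Y\subset\Re^m$, $C^r(Y)$ is the separable Banach space of $C^r$ mappings $Y\to\Re^m$ with the norm $\|g\|_r=\max_{0\le j\le r}\sup_Y\|\mathcal J^jg\|$. For an index set $A$, we identify $\Re^A$ with a coordinate subspace of $\Re^m$. Subscripts $A$ and $AA$ select rows and principal submatrices.

**Definition 1.** A multifunction $S$ has the *Aubin property* around a point $(\bar x,\bar y)$ of its graph if there are $\kappa>0$ and neighborhoods $U$ of $\bar x$ and $W$ of $\bar y$ such that

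$$S(x')\cap W\subset S(x)+\kappa\|x'-x\|\,\mathbb B_1(0)\qquad(x,x'\in U).$$

It has a *single-valued Lipschitz localization* there if, for some such neighborhoods, $x\mapsto S(x)\cap W$ is single-valued and Lipschitz on $U$. The second property implies the first.

Write CP($g$) for the problem $y\ge0$, $g(y)\ge0$, $y^Tg(y)=0$.

**Definition 2.** Let $g$ be $C^1$ and let $y$ solve CP($g$). The *multiplier cone* $K(g,y)$ consists of the $v\in\Re^m$ such that, with $v^*=\mathcal Jg(y)^Tv$, every index $i$ satisfies

$$y_iv_i^*=0,\qquad g_i(y)v_i=0,\qquad\text{and either }\ v_i^*v_i=0\ \text{ or }\ v^*_i<0<v_i.\tag{3}$$

The solution $y$ is *singular* if $K(g,y)\neq\{0\}$.

Two consequences of (3) will be used repeatedly.

**(K1)** The set of $(g,y,v)$ such that $y$ solves CP($g$) and $v\in K(g,y)$ is closed in $C^1(Y)\times Y\times\Re^m$.

**(K2)** If $\{i:y_i>0\}\subset A\subset\{i:g_i(y)=0\}$, then every $v\in\Re^A$ with $(\mathcal Jg(y)_{AA})^Tv=0$ belongs to $K(g,y)$.

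The condition $K(g,y)=\{0\}$ is the Mordukhovich criterion [16, Theorem 9.40] for the canonically perturbed problem. By [2] it is equivalent to strong regularity, so Robinson's theorem gives the next statement.

**Proposition 3.** ([2], [15]) *Let $G$ be $C^1$ near $(\bar x,y)$, and let $y$ be a nonsingular solution of* CP($G(\bar x,\cdot)$). *Then the solution mapping of* CP($G(x,\cdot)$) *has a single-valued Lipschitz localization around $(\bar x,y)$.*

We also need two facts from real algebraic geometry.

**Proposition 4.** (i) ([9], [10]) *For each finite-dimensional normed space there is a constant $W$ with the following property. Every semialgebraic subset is a finite union of sets in each of which any two points $P,P'$ can be joined by an arc of length at most $W\|P-P'\|$.*

(ii) ([19], [14]) *Any $\nu\ge1$ real polynomials of degree at most $r$ on $\Re^\kappa$ realize at most $C(\kappa,r)\nu^\kappa$ sign vectors in $\{-,0,+\}^\nu$.*

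## 3. Main Results

Fix $\bar y\in S(\bar x)$, a closed ball $Y$ centered at $\bar y$, and an integer $r\ge1$. Put

$$X=F(\bar x,\cdot,\xi),\qquad \psi=\Psi(\bar x,\cdot),\qquad \hat f_N=\widehat F_N(\bar x,\cdot).$$

**Assumption 1** For almost every $\xi$, the mapping $F(\cdot,\cdot,\xi)$ is $C^1$ on a neighborhood of $\{\bar x\}\times Y$.

**Assumption 2** $X\in C^r(Y)$ w.p.1, and $\mathbb E\|X\|_r<\infty$.

**Assumption 3** The vectors $\xi^1,\xi^2,\dots$ are independent copies of $\xi$.

Let $L=\{i:\bar y_i>0\}$, $I_0=\{i:\bar y_i=\psi_i(\bar y)=0\}$, $M=\mathcal J\psi(\bar y)$ and $K=K(\psi,\bar y)$. The *corank* of $\bar y$ is

$$k=\max\{\dim\ker M_{AA}:\ L\subset A\subset L\cup I_0\}\le m,$$

where $A=\emptyset$ contributes $0$. We consider two substitutes for the condition $K=\{0\}$.

**(Q)** For each $v\in K\setminus\{0\}$, the random variable $v^TF(\bar x,\bar y,\xi)$ is not almost surely constant.

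**(D)** For each $v\in K\setminus\{0\}$, there is a point $\xi_v$ in the support of the absolutely continuous part of the law of $\xi$ such that $F(\bar x,\cdot,\cdot)$ is $C^1$ near $(\bar y,\xi_v)$ and $v^T\mathcal J_\xi F(\bar x,\bar y,\xi_v)\ne0$.

Four lemmas precede the theorem. The first is standard.

**Lemma 5.** *Under Assumptions 2 and 3, $\psi\in C^r(Y)$ and $\|\hat f_N-\psi\|_r\to0$ w.p.1. If $\mathbb E\|X\|_r^2<\infty$, then $\mathrm P(\|\hat f_N-\psi\|_r>\tau)=O(1/N)$ for every $\tau>0$.*

*Proof.* Point evaluations generate the Borel sets of $C^r(Y)$. Hence $X$ is Bochner integrable with mean $\psi$. The strong law in separable Banach spaces [11, Chapter 7] gives convergence w.p.1, and uniform integrability gives $\mathbb E\|\hat f_N-\psi\|_r\to0$. By the Efron–Stein inequality, the variance of $\|\hat f_N-\psi\|_r$ is at most $2\mathbb E\|X\|_r^2/N$. Chebyshev's inequality finishes the proof. $\square$

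The next lemma bounds how often a chain of nearly polynomial mappings can have a degenerate zero.

**Lemma 6.** *Let $d_1,d_2,r\ge1$, $\gamma\in\Re^{d_2}$ and $c>0$. There is a constant $C$ with the following property. Let $Q\subset\Re^{d_1}$ be any closed ball. Let $g_t:Q\to\Re^{d_2}$ be indexed by an interval of integers, with*

$$\|g_{t+1}-g_t-\gamma\|\le c/4\quad\text{on }Q.$$

*Then at most $C$ indices $t$ admit a polynomial mapping $P_t$ of degree at most $r$, a point $z_t\in Q$ and a unit vector $v_t$ such that*

$$\sup_Q\|P_t-g_t\|\le1,\qquad P_t(z_t)=0,\qquad v_t^T\mathcal JP_t(z_t)=0,\qquad|v_t^T\gamma|\ge c.$$

*Proof.* After an affine change of variable, $Q$ is the unit ball. Changing signs, we may assume $v_t^T\gamma\ge c$. Give the space of polynomial mappings of degree at most $r$ the supremum norm on $Q$, and let $W$ be its constant from Proposition 4(i). Put

$$\beta=\frac{c}{4W(\|\gamma\|+c)},\qquad \lambda_{z,v}(P)=v^TP(z).$$

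Cover the compact set $\{(z,v):z\in Q,\ \|v\|=1,\ v^T\gamma\ge c\}$ by finitely many semialgebraic subsets $O$, so small that the functionals $\lambda_{z,v}$ with $(z,v)\in O$ are within $\beta$ of each other. Fix $O$ and one such functional $\lambda$. Apply Proposition 4(i) to the semialgebraic set

$$\mathcal B=\{P:\ P(z)=0,\ v^T\mathcal JP(z)=0\text{ for some }(z,v)\in O\}.$$

We claim that any $P,P'$ in the same piece satisfy

$$|\lambda(P'-P)|\le\beta W\|P'-P\|.\tag{4}$$

Choose the witness $(z,v)\in O$ as a semialgebraic function on $\mathcal B$. Split $\mathcal B$ into finitely many $C^1$ submanifolds on each of which this function is $C^1$. Let $\alpha\mapsto P^\alpha$ be an arc in $\mathcal B$ from $P$ to $P'$, parametrized by length, of length at most $W\|P'-P\|$. Denote the witnesses along it by $(z^\alpha,v^\alpha)$.

A set of reals has at most countably many isolated points. So, for almost every $\alpha$, the derivative $\dot P^\alpha$ exists and $\alpha$ is a limit of parameters $\alpha'\neq\alpha$ with $P^{\alpha'}$ in the same submanifold as $P^\alpha$. Along these parameters $z^{\alpha'}-z^\alpha=O(|\alpha'-\alpha|)$. Since $(v^\alpha)^TP^\alpha$ and its gradient vanish at $z^\alpha$,

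$$0=(v^\alpha)^TP^{\alpha'}(z^{\alpha'})=(v^\alpha)^T(P^{\alpha'}-P^\alpha)(z^{\alpha'})+O(|\alpha'-\alpha|^2).$$

Thus $\lambda_{z^\alpha,v^\alpha}(\dot P^\alpha)=0$, and so $|\lambda(\dot P^\alpha)|\le\beta$. Integration gives (4).

Now suppose that $P_t$ and $P_{t+\nu}$, $\nu\ge1$, lie in the same piece. We have $\|P_{t+\nu}-P_t-\nu\gamma\|\le\nu c/4+2$, $\|\lambda\|\le1$ and $\lambda(\gamma)\ge c$. By (4),

$$\tfrac34\nu c-2\le\beta W\big(\nu\|\gamma\|+\tfrac14\nu c+2\big)\le\tfrac14\nu c+\tfrac12,$$

so $\nu\le5/c$. Each of the finitely many pieces therefore accounts for at most $1+5/c$ indices. $\square$

**Lemma 7.** *Let $Q\subset\Re^\kappa$ be a cube of side $\ell$, and let $\delta,b>0$ and $0<\sigma\le1$. Let $\phi:Q\to\Re^{d_2}$ be $C^1$. Suppose that a polynomial mapping $P$ of degree at most $r$ satisfies $\|\phi-P\|\le\delta$ and $\|\mathcal J(\phi-P)\|\le\delta/\ell$ on $Q$. Then $\{u\in Q:\|\phi(u)\|\le b\delta\}$ is a union of at most $C\sigma^{-\kappa}$ sets, on each of which*

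$$\|u'-u\|\le C\ell\sigma,\qquad\|\phi(u')-\phi(u)\|\le C\delta\sigma .$$

*Here $C$ depends only on $\kappa,d_2,r,b$.*

*Proof.* Take $Q=[0,\ell]^\kappa$. Classify the points by the signs of the polynomials $u_i-j\ell\sigma$ and $P_i(u)-j\delta\sigma$, for integers $|j|\le(b+1)/\sigma+1$. By Proposition 4(ii) there are at most $C\sigma^{-\kappa}$ classes. On the given set $\|P\|\le(b+1)\delta$. So within a class, each coordinate of $u$ varies by at most $\ell\sigma$ and each coordinate of $P$ by at most $\delta\sigma$. The bound on its Jacobian shows that $\phi-P$ varies by at most $\sqrt\kappa\,\delta\sigma$. $\square$

For the fourth lemma, assume (Q) and $K\ne\{0\}$. Let $X'$ be an independent copy of $X$. From the support of $X(\bar y)-X'(\bar y)$ choose a basis $\gamma_1,\dots,\gamma_s$ of its linear span, and let $\Gamma$ be the matrix with these columns. Condition (Q) says that $\Gamma^Tv\ne0$ for $v\in K\setminus\{0\}$. Hence there is $c>0$ with $\max_j|v^T\gamma_j|\ge2c$ for all unit vectors $v\in K$.

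Fix $\eta\in(0,c/4]$ so small that the $2s$ balls $\mathbb B_\eta(\pm\gamma_j)$ are disjoint. Steps 1 and 2 of the proof below impose further upper bounds on $\eta$, which depend only on $M$, $\Gamma$ and $c$. Choose $b_0$ so large that the sets

$$G_j=\{g\in C^1(Y):\ \|g\|_1\le b_0,\ \|g(\bar y)-\gamma_j\|\le\eta/2\}$$

satisfy $\pi_j:=\mathrm P(X-X'\in G_j)>0$. By continuity and (K1), there are $R,\tau_0>0$ with $\mathbb B_{4R}(\bar y)\subset Y$ such that the following hold for $y\in\mathbb B_{4R}(\bar y)$ and $\|f-\psi\|_1\le\tau_0$.

- $\|\mathcal Jf(y)-M\|\le\eta$, and $\|g(y)-\gamma_j\|\le\eta$ for all $g\in G_j$.
- If $y$ solves CP($f$), then $L\subset\{i:y_i>0\}\subset L\cup I_0$, and $\max_j|v^T\gamma_j|\ge c$ for all unit vectors $v\in K(f,y)$.

An *$N$-array* is a family $(f_t)$ in $C^r(Y)$ with the following two properties. The index $t$ ranges over a product of $s$ integer intervals, each with at most $\lceil\sqrt N\rceil$ elements. Moreover $N(f_{t+e_j}-f_t)\in G_j$ whenever both indices occur. Let $\#_\tau$ be the number of $t$ such that $\|f_t-\psi\|_r\le\tau$ and CP($f_t$) has a singular solution in $\mathbb B_R(\bar y)$.

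**Lemma 8.** (a) *If $k=0$, or if all $f_t$ are polynomial of degree at most $r$, then $\#_{\tau_0}\le CN^{(s-1)/2}$, with $C$ independent of $N$ and of the array.*

(b) *Let $k\ge1$ and $r\ge2$. For every $\varepsilon>0$ there are $\tau\in(0,\tau_0]$ and $N_0$ such that every $N$-array with $N\ge N_0$ satisfies*

$$\#_\tau\le\varepsilon N^{\frac{s-1}2+\frac{k+1}{2r}}.$$

*Proof.* For each counted index $t$, choose a singular solution $y_t\in\mathbb B_R(\bar y)$ and a unit vector $v_t\in K(f_t,y_t)$. It suffices to fix $A$, $B$, $j$ and to bound the set $T$ of counted indices with

$$\{i:(y_t)_i>0\}=A,\qquad\{i:(f_t)_i(y_t)=0\}=B,\qquad|v_t^T\gamma_j|\ge c.$$

Assume $T\neq\emptyset$, so that $L\subset A\subset L\cup I_0$. Put

$$H=M_{AA},\qquad \kappa=\dim\ker H\le k,\qquad \delta=N^{-1/2},\qquad h_t(z)=(f_t)_A(\bar y+z)\quad(z\in\Re^A,\ \|z\|\le4R).$$

For $t\in T$ let $z_t=y_t-\bar y\in\Re^A$. Then $h_t(z_t)=0$. By (3), $v_t\in\Re^B$ and $v_t^T\mathcal Jf_t(y_t)$ vanishes on $\Re^A$. For any two indices $t,t'$ and $a=(t'-t)/N$, summing increments along a shortest lattice path gives

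$$\|f_{t'}-f_t-\Gamma a\|\le\sqrt s\,\eta\|a\|\ \text{ on }\mathbb B_{4R}(\bar y),\qquad\|f_{t'}-f_t\|_1\le sb_0\delta.\tag{5}$$

By a *line* we mean a set of indices that differ only in the $j$-th coordinate. The array consists of at most $\lceil\sqrt N\rceil^{s-1}$ lines.

*Step 1. The case $\kappa=0$ and the polynomial case.* Let $\kappa=0$, and suppose that $t$ and $t'=t+\nu e_j$ are in $T$, with $\nu\ge1$. From $h_t(z_{t'})-h_t(z_t)=(h_t-h_{t'})(z_{t'})$ we get

$$\|H(z_{t'}-z_t)\|\le\eta\|z_{t'}-z_t\|+(\|\gamma_j\|+\eta)\nu/N.$$

For small $\eta$ this gives $\|z_{t'}-z_t\|\le C_0\nu/N$, with $C_0=C_0(M,\Gamma,c)$. Since $v_t\in\Re^B$, both $v_t^Tf_t(y_t)$ and $v_t^Tf_{t'}(y_{t'})$ vanish. Therefore

$$(c-\eta)\frac\nu N\le|v_t^T(f_{t'}-f_t)(y_{t'})|=|v_t^T(f_t(y_{t'})-f_t(y_t))|\le2\eta\|z_{t'}-z_t\|\le2C_0\eta\frac\nu N .$$

This is impossible for small $\eta$. So each line contains at most one element of $T$.

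If $\kappa\ge1$ and the $f_t$ are polynomial, apply Lemma 6 on each line, with $Q=\{z\in\Re^A:\|z\|\le R\}$, $\gamma=(\gamma_j)_B$ and $g_t=P_t=N(f_t)_B(\bar y+\cdot)$. Each line then contains boundedly many elements of $T$.

This proves (a), and it settles the case $\kappa=0$ of (b). From now on $\kappa\ge1$ and $r\ge2$. The constants $C$ below do not depend on $N$, $\tau$, the array, or the number $\Lambda$ of Step 3.

*Step 2. Reduction to $\kappa$ variables.* Let $U=\ker H$ and $Z=\{a\in\Re^s:\Gamma_Aa\in\operatorname{range}H\}$. Let $\Pi$ and $\Pi_Z$ be the orthogonal projections onto $\operatorname{range}H$ and $Z$. By (K2) and (Q), the ranges of $H$ and $\Gamma_A$ span $\Re^A$. Hence $\dim Z=s-\kappa$. The linear map $(a,w)\mapsto(\Gamma_Aa+Hw,\Pi_Za)$ is injective on $\Re^s\times U^\perp$, so

$$\|a\|+\|w\|\le C_0\big(\|\Gamma_Aa+Hw\|+\|\Pi_Za\|\big)\qquad(a\in\Re^s,\ w\in U^\perp),\tag{6}$$

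with $C_0=C_0(M,\Gamma)$. We require $C_0\sqrt s\,\eta\le1/4$, and we take $\tau\le R/(2C_0)$.

Fix $t_0\in T$ and put $h=h_{t_0}$. Then $\|h(0)\|\le\tau$ and $\|\mathcal Jh-H\|\le\eta$. By (6), the pseudoinverse $H^+$ has norm at most $C_0$. For $u\in U$ with $\|u\|\le2R$, the map

$$w\mapsto-H^+[h(u+w)-H(u+w)]$$

is a $\frac14$-contraction from the ball of radius $2R$ in $U^\perp$ into the ball of radius $3R/2$. Its fixed point $w(u)$ defines a $2$-Lipschitz mapping $\zeta(u)=u+w(u)$ with $\Pi h(\zeta(u))=0$. By the implicit function theorem, $\zeta$ and $\phi=h\circ\zeta$ are $C^r$.

Let $\phi_*$ be obtained in the same way from $\psi$. The fixed point depends continuously on $h$ in the supremum norm. Its derivatives up to order $r$ are polynomial expressions in the derivatives of $h$ at $\zeta(u)$ and in the uniformly bounded inverse of $\Pi\mathcal Jh|_{U^\perp}$. Consequently

$$\phi\to\phi_*\ \text{ in }C^r\text{ as }\tau\to0,\ \text{ uniformly over all arrays.}\tag{7}$$

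For $t\in T$, let $u_t$ be the orthogonal projection of $z_t$ onto $U$, and write $z_t=\zeta(u_t)+w_t$ with $w_t\in U^\perp$. By (5), $\|h(z_t)\|\le sb_0\delta$. Also $\|\Pi h(z_t)\|\ge\|Hw_t\|-\eta\|w_t\|\ge3\|w_t\|/(4C_0)$. Hence

$$\|w_t\|\le C\delta,\qquad\|\phi(u_t)\|\le C\delta.\tag{8}$$

Take $t,t'\in T$. Write $z,u,w,\zeta$ for $z_t,u_t,w_t,\zeta(u_t)$, use primes for $t'$, and let $a=(t'-t)/N$. For large $N$ all points below lie in the domain of $h$, and

$$\begin{aligned}0=h_{t'}(z')-h_t(z)={}&(h_{t'}-h_t)(z')+[h(\zeta'+w')-h(\zeta'+w)]+[\phi(u')-\phi(u)]\\&+[(h_t-h)(z')-(h_t-h)(z)]\\&+[h(\zeta'+w)-h(\zeta')-h(\zeta+w)+h(\zeta)].\end{aligned}$$

The sum of the first two terms differs from $\Gamma_Aa+H(w'-w)$ by at most $\sqrt s\,\eta(\|a\|+\|w'-w\|)$. By (5), the fourth term has norm at most $C\delta(\|u'-u\|+\|w'-w\|)$. By (8) and the bound on $\mathcal J^2h$, the fifth has norm at most $C\delta\|u'-u\|$. Inserting these estimates into (6) and absorbing the small terms, we obtain for large $N$

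$$\|a\|+\|w'-w\|\le C\big(\|\phi(u')-\phi(u)\|+\|\Pi_Za\|+\delta\|u'-u\|\big).\tag{9}$$

*Step 3. Counting at two scales.* Fix $\Lambda\ge1$ and put

$$\sigma=N^{-1/(2r)},\qquad\ell=\Lambda\sigma,\qquad\rho=\ell\sigma,\qquad\text{so that}\quad\ell^r=\Lambda^r\delta,\quad N\rho^r=\Lambda^r.$$

In this step $\tau$ is small and $N$ is large, both depending on $\Lambda$. In particular $\delta\le\ell\le1$.

Cover the ball of radius $R$ in $U$ by at most $C\ell^{-\kappa}$ cubes of side $\ell$ inside the ball of radius $2R$. Let $\theta$ bound the oscillation of $\mathcal J^r\phi$ on these cubes. By (7) and the uniform continuity of $\mathcal J^r\phi_*$, we can make $\theta$ as small as we wish. On each cube, the remainder of a Taylor polynomial of $\phi$ of degree $r$ is at most $C\theta\Lambda^r\delta$, and its Jacobian is at most $C\theta\Lambda^r\delta/\ell$. So Lemma 7 applies on each cube, with $b$ the constant in (8).

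The vectors $\Pi_Z(t-t_0)/N$ lie in the ball of radius $\sqrt s\,\delta$ in $Z$. Divide this ball into at most $C\sigma^{-(s-\kappa)}$ sets of diameter at most $\delta\sigma$. Classify $t\in T$ by the cube and the set from Lemma 7 that contain $u_t$, and by the set that contains $\Pi_Z(t-t_0)/N$. There are at most $C\ell^{-\kappa}\sigma^{-s}$ classes. By (9), two indices of one class satisfy $\|a\|+\|w'-w\|\le C\delta\sigma$. Hence

$$\|t'-t\|\le C\sqrt N\sigma,\qquad\|z_{t'}-z_t\|\le C\rho.$$

Since $\sqrt N\sigma\ge1$, a class meets at most $C(\sqrt N\sigma)^{s-1}$ lines. Its points $z_t$ lie in a ball $Q$ of radius $C\rho$, contained in $\{\|z\|\le4R\}$.

On each of these lines use Lemma 6, with $\gamma=(\gamma_j)_B$ and $g_t=N(f_t)_B(\bar y+\cdot)$ on $Q$. For $t$ in the class, let $P_t$ be the Taylor polynomial of $g_t$ of degree $r$ at $z_t$. Then $P_t(z_t)=0$ and $v_t^T\mathcal JP_t(z_t)=0$. If $\omega$ is the modulus of continuity of $\mathcal J^r\psi$, then

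$$\sup_Q\|P_t-g_t\|\le C\Lambda^r\big(2\tau+\omega(C\rho)\big)\le1.$$

So each line contains at most $C$ indices of the class. Altogether,

$$|T|\le C\ell^{-\kappa}\sigma^{-s}(\sqrt N\sigma)^{s-1}=C\Lambda^{-\kappa}N^{\frac{s-1}2+\frac{\kappa+1}{2r}}\le\frac C\Lambda N^{\frac{s-1}2+\frac{k+1}{2r}}.$$

Taking $\Lambda$ large proves (b). $\square$

For a closed ball $V\subset Y$ centered at $\bar y$, let $E_N$ be the event that CP($\hat f_N$) has a singular solution in $V$. It is measurable by (K1). We can now state the consistency theorem.

**Theorem 9.** *Let Assumptions 1–3 hold. There is a ball $V$ centered at $\bar y$, independent of $N$ and of the sample, for which the following statements hold.*

(a) *If* (D) *holds, then w.p.1 only finitely many of the events $E_N$ occur.*

(b) *If* (Q) *holds and $r\ge k+1$, then $\mathrm P(E_N)\to0$.*

(c) *If* (Q) *holds, $r\ge k+1$ and $\mathbb E\|X\|_r^2<\infty$, then*

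$$\mathrm P(E_N)=o\Big(N^{-\frac12+\frac{k+1}{2r}}\Big).$$

*If moreover $k=0$, or $X$ is w.p.1 polynomial of degree at most $r$, then $\mathrm P(E_N)=O(N^{-1/2})$.*

*Almost surely outside $E_N$, the mapping $S_N$ has a single-valued Lipschitz localization, and hence the Aubin property, around $(\bar x,y)$ for every $y\in S_N(\bar x)\cap V$.*

*Proof.* The last assertion is Proposition 3. If $K=\{0\}$, then by (K1) no mapping close to $\psi$ in $C^1(Y)$ has a singular solution close to $\bar y$, and everything follows from Lemma 5. So let $K\ne\{0\}$. Shrinking $V$ shrinks $E_N$, so we may choose $V$ separately for each part.

*Step 1. Proof of* (b) *and* (c). Take $V=\mathbb B_R(\bar y)$. Draw $N$ independent pairs $(X_i,X_i')$ of independent copies of $X$, and select one member of each pair by a fair coin. The average of the selected mappings has the law of $\hat f_N$.

Say that $i$ has type $j$ if $X_i-X_i'\in G_j\cup(-G_j)$. An index has at most one type. The number $\nu_j$ of indices of type $j$ is binomial with parameters $N$ and $2\pi_j$. So $\nu_j\ge\pi_jN$ for all $j$, except with probability $O(1/N)$. Condition on pairs with this property, and on the coins of the indices that have no type.

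For an index of type $j$, the coin decides whether a given element of $G_j$ is added to the sum. The indices of type $j$ for which it is added form a uniformly distributed subset. Such a subset can be generated by ordering the $\nu_j$ indices uniformly at random and taking the first $t_j$, where $t_j$ is an independent binomial variable with parameters $\nu_j$ and $1/2$. Condition also on these orderings. The average is then a mapping $f_t$, where $t=(t_1,\dots,t_s)$ has independent binomial coordinates and $N(f_{t+e_j}-f_t)\in G_j$.

Cut $\{0,\dots,\nu_j\}$ into consecutive intervals of $q=\lceil\sqrt N\rceil$ integers, the last possibly shorter. The law of $t_j$ is unimodal, with atoms at most $\nu_j^{-1/2}$. Set aside an interval containing a mode and its two neighbors. On any other interval, the largest atom is at most the mean atom on the next interval toward the mode. Hence the largest atoms of the intervals sum to at most $3\nu_j^{-1/2}+1/q\le CN^{-1/2}$.

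The products of these intervals cut $(f_t)$ into $N$-arrays, and the largest atoms of $t$ on these arrays sum to at most $CN^{-s/2}$. Therefore, for $0<\tau\le\tau_0$,

$$\mathrm P(E_N)\le\mathrm P(\|\hat f_N-\psi\|_r>\tau)+O(1/N)+CN^{-s/2}\sup\#_\tau .$$

The supremum is over all $N$-arrays, or over the polynomial ones when $X$ is polynomial. The constant $C$ does not depend on $\tau$. Lemmas 5 and 8 now give (b) and (c), since $\varepsilon$ in Lemma 8(b) is arbitrary.

*Step 2. Proof of* (a). Use (D), (K1) and the compactness of the set of unit vectors of $K$. They yield $\tau>0$, a ball $V$, an open set $V'$ with $V\subset V'\subset Y$, and open sets $O_1,\dots,O_p\subset\Re^d$ with three properties.

- The absolutely continuous part of the law of $\xi$ gives positive mass to each $O_j$.
- $F(\bar x,\cdot,\cdot)$ is $C^1$ on each $V'\times O_j$.
- If $\|f-\psi\|_1\le\tau$, $y\in V$ solves CP($f$) and $0\neq v\in K(f,y)$, then for some $j$ the vector $v^T\mathcal J_\xi F(\bar x,y,\cdot)$ has no zero in $O_j$.

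Obtain $O_j'$ from $O_j$ by removing a Lebesgue null set that carries the singular part of the law. W.p.1 there are distinct indices $i_1,\dots,i_p$ with $\xi^{i_j}\in O'_j$ for all $j$. By Lemma 5 and countable additivity, it suffices to show that, for fixed distinct $i_1,\dots,i_p\le N$, the event

$$E_N\cap\{\|\hat f_N-\psi\|_1\le\tau\}\cap\{\xi^{i_j}\in O_j'\text{ for all }j\}\tag{10}$$

has probability zero.

Fix the other sample points, and let $\vartheta=(\xi^{i_1},\dots,\xi^{i_p})$ vary in $O_1\times\dots\times O_p$. For an index set $A$, let $\Phi(y,\vartheta)=\hat f_N(y)$ with $y\in V'\cap\Re^A$. This mapping is $C^1$.

The zeros of $\Phi_A$ at which $\mathcal J\Phi_A$ is onto form a $C^1$ manifold $\mathcal M_A$ of dimension $pd$. By Sard's theorem in equal dimensions, the critical values of its projection onto $\vartheta$ form a null set. For $i\notin A$, the zeros of $\Phi_{A\cup\{i\}}$ at which $\mathcal J\Phi_{A\cup\{i\}}$ is onto form a $C^1$ manifold of dimension $pd-1$, whose projection is null. Let $\vartheta$ avoid all these null sets. Suppose that $\|\hat f_N-\psi\|_1\le\tau$, let $y\in V$ solve CP($\hat f_N$), and take $A=\{i:y_i>0\}$.

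By the third property above, $v^T\mathcal J_\vartheta\Phi\ne0$ for every nonzero $v\in K(\hat f_N,y)$. With (K2), this shows that $(y,\vartheta)\in\mathcal M_A$. Since $\vartheta$ is a regular value of the projection, the square matrix $\mathcal J_y\Phi_A$ is invertible. By the choice of $\vartheta$, every row $\mathcal J\Phi_i$ with $\Phi_i(y,\vartheta)=0$ is a combination of the rows of $\mathcal J\Phi_A$.

Now let $v\in K(\hat f_N,y)$. By (3), $v^T\mathcal J\Phi=\tilde v^T\mathcal J\Phi_A$ for some $\tilde v$, and $v^T\mathcal J_y\Phi=0$. Hence $\tilde v=0$. Then $v^T\mathcal J_\vartheta\Phi=0$, and so $v=0$. Thus $y$ is nonsingular, and Fubini's theorem shows that (10) has probability zero. $\square$

**Remark 10.** (i) Assumptions 1–4 of [12], imposed around $\bar y$, imply ours with $r=1$. Conditions (6) and (11) of [12] together mean $K=\{0\}$, so (D) holds vacuously. Thus Theorem 9(a) contains the consistency assertion of [12, Theorem 8], without condition (4) of that paper.

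(ii) Suppose that $\xi$ takes its values in a connected open set on which it has a positive density, and that $F(\bar x,\cdot,\cdot)$ is $C^1$. Then (D) is equivalent to (Q).

(iii) If $r>k+1$ in part (c), then $\sum_N\mathrm P(E_N)/N<\infty$. By Kronecker's lemma, w.p.1 the sample sizes for which $E_N$ occurs have density zero.

(iv) As in [12], the existence of SAA solutions near $\bar y$ is not asserted; see [8] for existence results. The Lipschitz constants and the sizes of the localizations may depend on $N$ and on the sample.

The next theorem shows that the smoothness in Theorem 9(b) and the general rate in Theorem 9(c) cannot be improved when $k\ge1$. For noninteger $r$, the class $C^r$ consists of the mappings whose derivative of order $\lfloor r\rfloor$ is locally Hölder with exponent $r-\lfloor r\rfloor$.

**Theorem 11.** *Let $k\ge1$ be an integer, let $r\ge1$ be real, and let $0<\varepsilon_N\to0$. There is a problem* (1) *with $n=1$, $m=k$, a finitely supported $\xi$ and $C^r$ integrands that has the following properties. The mapping $S$ is constant, so it has the Aubin property. A point $\bar y\in S(0)$ has corank $k$ and satisfies* (Q). *There are random points $\bar y_N$ which, w.p.1, lie in $S_N(0)$ for large $N$ and converge to $\bar y$. Finally, let $p_N$ be the probability that $\bar y_N\in S_N(0)$ and $S_N$ lacks the Aubin property around $(0,\bar y_N)$. Then:*

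(a) *if $r<k+1$, we have $\limsup_Np_N=1$;*

(b) *if $r\ge k+1$, we have $p_N\ge\varepsilon_NN^{-\frac12+\frac{k+1}{2r}}$ for infinitely many $N$.*

*Proof.* Let $\xi_0,\dots,\xi_k$ be independent symmetric random signs, let $\bar y=(1,\dots,1)$, and put

$$F(x,\bar y+z,\xi)=\varphi(z)-(\xi_1,\dots,\xi_k)+x\xi_0e_k .$$

We shall construct $\varphi\in C^r$ with $\varphi(0)=0$ and $\mathcal J\varphi(0)=0$. Then $S$ is constant, $\bar y\in S(0)$ has corank $k$, and (Q) holds. Write $Z_j=\xi^1_j+\dots+\xi_j^N$.

*Step 1. Construction of $\varphi$.* Take a smooth function $\chi$ supported in $(-2,2)^k$ and equal to $1$ on $[-\frac32,\frac32]^k$. Take a smooth function $\varsigma$ on $\Re$ that vanishes near $0$ and satisfies $\varsigma(t+1)=\varsigma(t)+1$. Take disjoint open cubes $D_i\subset(0,\frac12)^k$, $i\ge1$, that shrink to the origin.

Fix $i$. Given $\Lambda\ge1$ and a large odd $N$, put $\ell=\Lambda N^{-1/(2r)}\le1$ and $\rho=\Lambda N^{-1/r}$. For an integer $b$ with $|b|\le i\sqrt N$, define

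$$\varphi_b(z)=\chi(z/\ell)\left(\frac{iz_1}{\ell\sqrt N},\dots,\frac{iz_{k-1}}{\ell\sqrt N},\ \frac{b+\varsigma(z_k/\rho)}N\right).$$

Since $\varsigma(t)-t$ is periodic, $\varphi_b$ splits into two terms. The first is $\chi(z/\ell)$ times an affine mapping, and its $j$-th derivative is bounded by $C_jiN^{-1/2}\ell^{-j}=C_ji\Lambda^{-r}\ell^{r-j}$. The $j$-th derivative of the second is bounded by $C_jN^{-1}\rho^{-j}=C_j\Lambda^{-r}\rho^{r-j}$.

The same bounds hold for any sum of translates of such mappings with disjoint supports. Using them for $j\le\lfloor r\rfloor+1$, we see that such a sum has $C^r$ norm at most $Ci\Lambda^{-r}$. Fix $\Lambda=\Lambda_i$ so that this is at most $2^{-i}$.

Say that $\varphi_b$ *serves* the integers in $[b,b+\ell/\rho]$. There are at least $N^{1/(2r)}$ of them. The number of disjoint cubes of side $4\ell$ that fit in $D_i$ is of order $N^{k/(2r)}$. So, for some $c_i>0$ and all large $N$, we can place disjoint translates in $D_i$ that together serve all integers of absolute value at most

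$$b_N=\min\{i\sqrt N,\ c_iN^{(k+1)/(2r)}\}.$$

Let $\varphi^{(i)}$ be their sum, and consider the event

$$\mathcal G_i=\{|Z_j|\le i\sqrt N\text{ for }1\le j<k,\ \ |Z_k|\le b_N\}.$$

If $r<k+1$, then $b_N=i\sqrt N$ for large $N$, and Chebyshev's inequality gives $\mathrm P(\mathcal G_i)\ge1-k/i^2$. If $r\ge k+1$, Stirling's formula gives $\mathrm P(\mathcal G_i)\ge c_i'N^{-1/2+(k+1)/(2r)}$ for large $N$, with $c_i'>0$. Fix an odd $N=N_i>N_{i-1}$ large enough for all of the above, with $\varepsilon_{N_i}\le c_i'$ in the second case.

Finally, let $\varphi^{(0)}(z)=e^{1/z_1}(\sin(1/z_1),z_2,\dots,z_k)$ for $z_1<0$, and $\varphi^{(0)}(z)=0$ otherwise. Then $\varphi=\sum_{i\ge0}\varphi^{(i)}$ is $C^r$, with $\varphi(0)=0$ and $\mathcal J\varphi(0)=0$.

*Step 2. The SAA solutions.* On $\mathcal G_i$, with $N=N_i$, some translate of some $\varphi_b$ in $D_i$ serves $Z_k$. In coordinates centered at this translate, take

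$$z_j=\frac{\ell Z_j}{i\sqrt N}\quad(j<k),\qquad z_k=\rho(Z_k-b).$$

At this point $\varphi=(Z_1,\dots,Z_k)/N$, and the last component of $\varphi$ is constant nearby. The point gives a solution $\bar y_N\in S_N(0)\cap(\bar y+D_i)$.

On a neighborhood of $\bar y_N$ we have $y_k>0$ and $(\widehat F_N)_k(x,y)=xZ_0/N$. Since $N$ is odd, $Z_0\ne0$. So $S_N(x)$ misses this neighborhood for every $x\ne0$, and the Aubin property fails. Thus $p_{N_i}\ge\mathrm P(\mathcal G_i)$.

In all other cases, let $\bar y_N$ be a point of $S_N(0)$ nearest to $\bar y$, or $\bar y$ itself if this set is empty. The points $-e_1/(\pi j)$, $j\ge1$, are zeros of $\varphi$ with invertible Jacobian, and they tend to $0$. By the inverse function theorem and the law of large numbers, the distance from $\bar y$ to $S_N(0)$ tends to $0$ w.p.1. Hence $\bar y_N\to\bar y$ w.p.1. $\square$

Under strict complementarity, (Q) cannot be replaced by a weaker condition on $\psi(\bar y)$, $M$ and the covariance.

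**Proposition 12.** *Suppose that $I_0=\emptyset$, that $X(\bar y)$ has a finite covariance matrix $\Sigma$, and that* (Q) *fails. Then there is a polynomial problem with Gaussian noise, $n=1$ and $\bar x=0$, that has the same $\bar y$, $\psi(\bar y)$, $M$ and $\Sigma$ and the following properties. The mapping $S$ is constant. W.p.1, for all large $N$, there are $\bar y_N\in S_N(0)$ with $\bar y_N\to\bar y$ such that $S_N$ lacks the Aubin property around $(0,\bar y_N)$.*

*Proof.* Let $H=M_{LL}$. There is a nonzero $v\in\Re^L$ with $H^Tv=0$ and $\Sigma v=0$. Let $v^\perp$ be its orthogonal complement in $\Re^L$. Choose a linear map $\Theta$ from $\Re^L$ onto $\ker H^T\cap v^\perp$ that vanishes on $(\ker H)^\perp$. With independent $\xi'\sim\mathcal N(0,\Sigma)$ and $\xi_0\sim\mathcal N(0,1)$, put

$$F(x,\bar y+z,\xi)=\psi(\bar y)+Mz+\|\Theta z_L\|^2\Theta z_L+\xi'+x\xi_0v.$$

The mapping $z\mapsto Hz+\|\Theta z\|^2\Theta z$ sends each neighborhood of $0$ in $\Re^L$ onto a neighborhood of $0$ in $v^\perp$. The sample mean of $\xi'_L$ lies in $v^\perp$, and the sample mean of $\xi'$ tends to $0$. This yields solutions $\bar y_N\to\bar y$.

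For large $N$, every $y\in S_N(x)$ with $(x,y)$ in a fixed small neighborhood of $(0,\bar y)$ satisfies $y\in\Re^L$ and $\widehat F_N(x,y)_L=0$. Hence

$$0=v^T\widehat F_N(x,y)=x\|v\|^2\,\frac1N\sum_{i=1}^N\xi_0^i.$$

W.p.1 this forces $x=0$, which excludes the Aubin property. $\square$

We close with an example that separates the two modes of convergence in Theorem 9.

**Example 1.** Let $n=m=1$ and $F(x,y,\xi)=(y-1)^3-\xi_1+x\xi_0$. Here $\xi_0$ is standard normal, and $\xi_1$ is independent of it, centered and nonconstant, with finite variance. Then $S(x)=\{1\}$ for all $x$. At $(\bar x,\bar y)=(0,1)$ we have $K=\Re$ and $k=1$, so [12, Theorem 8] does not apply. Condition (Q) holds, and Theorem 9(c) with $r=3$ gives $\mathrm P(E_N)=O(N^{-1/2})$.

If $\xi_1$ is normal, then (D) holds. So w.p.1, for all large $N$, $S_N$ has the Aubin property at its solution near $1$.

If $\xi_1$ is a symmetric random sign, its sample mean vanishes with probability asymptotic to $\sqrt{2/(\pi N)}$ for even $N$. By recurrence of the simple random walk, it vanishes infinitely often w.p.1. For such $N$ and small $x$,

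$$S_N(x)=\Big\{1-\Big(\frac xN\sum_{i=1}^N\xi_0^i\Big)^{1/3}\Big\},$$

which w.p.1 lacks the Aubin property around $(0,1)$. Thus the order $N^{-1/2}$ for polynomial integrands is attained, and (D) cannot be replaced by (Q) in Theorem 9(a).
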